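# Acceleration of Stable Linear Loops by Delayed Feedback of Arbitrarily Small Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear plant is stabilized by a static state feedback with decay rate $\alpha$. A time-invariant functional of the recent state history, with Lipschitz constant $\varepsilon$, is added to the control. We determine how much memory this functional needs in order to accelerate the loop as $\varepsilon\to0$. If it is linear, or only differentiable at the origin, the least memory giving a rate $\Lambda>\alpha$ is $\varepsilon^{-(\Lambda/\alpha-1)}$, up to logarithmic factors. Without differentiability, a memory of order $\ln(1/\varepsilon)$ is necessary for any fixed improvement of the rate, and it is sufficient for global fixed-time convergence. Fixed-time convergence of the unperturbed loop is therefore compatible with a noise sensitivity arbitrarily close to that of the linear design.

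## 1. Introduction

Higher order sliding mode control (HOSMC) converges faster than any exponential and cancels matched disturbances exactly. It obtains both properties from an infinite gain at the origin, which also makes it chatter behind a fast actuator [3]. Delayed sliding mode control [2] uses memory to move the singularity from the zero state to the zero history. Labbadi, Efimov and Fridman [1] studied the input-to-state stability (ISS) of its higher order version, which converges hyperexponentially.

The gain of these delayed laws is still unbounded near the zero history. Exact compensation requires this: a continuous law tends to zero with the state, so it cannot cancel a constant disturbance. Acceleration is a different matter, and it raises the question studied here. *How much gain can be replaced by memory?*

Three kinds of answer are available.

1. The time-invariant designs in [1, 2, 4, 5] reach finite-time or hyperexponential convergence with non-Lipschitz laws.
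2. Bounded gains give deadbeat responses if the controller has a clock [6, 7, 8, 9] or internal delayed dynamics [10].
3. For linear time-invariant laws, the rate has been optimized over a few delays. One delay improves the rate of $\dot x=-kx(t-\eta)$ by at most the factor $e$, see [11]. Two delays with constrained coefficients are treated in [12].

We are not aware of an earlier result relating gain, memory and rate over all delayed laws.

To see what is at stake, consider
$$\dot x(t)=-x(t)+K(x_t), \tag{1.1}$$
where $K$ has Lipschitz constant $5\cdot10^{-7}$. Section 6 shows that a linear $K$ needs a memory longer than $10^{12}$ to produce the decay rate $5$. An explicit nonlinear $K$ with memory $128$ makes every solution vanish for $t\ge304$.

This paper proves that the same contrast holds for every controllable linear plant with state feedback. Theorem 8 gives the logarithmic memory law for Lipschitz feedback, and Theorem 9 gives the sharp power law for differentiable feedback. Theorem 10 treats a fixed gain bound larger than the norm of some stabilizing static gain. Under that bound, the best differentiable rate grows as the logarithm of the memory, while the best Lipschitz rate becomes infinite at a finite memory. Consequences for robustness, nonlinear plants and HOSMC follow.

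The nonlinear design borrows the act-and-wait principle [7] and backstepping with distributed delays [6]. As in [1, 2], it uses extrema over a moving window. Its new element is the way in which the law extracts its timing from an arbitrary initial history. The linear design uses exponentials to avoid zeros, as in strong stabilization [15]. Its kernel is modeled on the Buchstab and Dickman functions of number theory [16].

## Notation

- $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $z_+=\max\{z,0\}$.
- $C_\eta$ is the space of continuous functions on $[-\eta,0]$ with the uniform norm $\|\cdot\|$, and $x_t(\theta)=x(t+\theta)$. The supremum of a signal is $\|\cdot\|_\infty$.
- $D=d/dt$. For a kernel $k$ on $[0,\infty)$, we write $k*v$ for the convolution, $\hat k$ for the Laplace transform and $\|k\|_1$ for the $L^1$ norm.
- $c$ and $C$ are positive constants that may change from line to line. They depend only on $A$ and $B$ unless stated otherwise.

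## 2. Problem statement

Consider the system
$$\dot x=A_0x+B(u+d)+\delta,\qquad y=x+w, \tag{2.1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $(A_0,B)$ controllable. The perturbations $d,\delta$ are bounded and measurable. The noise $w$ is bounded and continuous.

Fix $F$ such that $A=A_0+BF$ is Hurwitz, and put
$$\alpha=-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}A\},\qquad a(s)=\det(sI-A).$$

**Definition 1.** A *law with memory $\eta$ and gain $\varepsilon$* is a map $K$ on $C_\eta$ such that $K(0)=0$ and $|K(\varphi)-K(\varphi')|\le\varepsilon\|\varphi-\varphi'\|$ for all $\varphi,\varphi'$.

A law has no clock, no internal state and no record of past controls. We apply
$$u(t)=Fy(t)+K(y_t). \tag{2.2}$$
Without perturbations and noise, the closed loop is
$$\dot x(t)=Ax(t)+BK(x_t),\qquad x_0\in C_\eta. \tag{2.3}$$
The problem is to find the least memory with which a law of gain $\varepsilon$ gives (2.3) a prescribed speed of convergence.

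## 3. Preliminaries

### 3.1. Time-delay systems and stability definitions

Since $K$ is globally Lipschitz, (2.3) has unique solutions for all $t\ge0$ [13].

**Definition 2.** The loop (2.3) *has rate $\Lambda$* if $|x(t)|\le c_K\|x_0\|e^{-\Lambda t}$ for some $c_K$, all $t\ge0$ and all sufficiently small $x_0$. It *settles in time $T$* if $x(t)=0$ for all $t\ge T$ and all $x_0\in C_\eta$.

By Gronwall's inequality, a loop that settles is Lyapunov stable and has every rate.

Suppose that $K$ is Fréchet differentiable at $0$. Complexify $K'(0)$ and define
$$\hat K(s)z=K'(0)(e^{s\,\cdot}z),\qquad \chi(s)=\det\big(sI-A-B\hat K(s)\big).$$
Then
$$|\hat K(s)|\le2\varepsilon\max\{1,e^{-\eta\operatorname{Re}s}\}. \tag{3.1}$$

If the loop has rate $\Lambda$, then $\chi$ has no zero in $\operatorname{Re}s>-\Lambda$. Indeed, the solution starting from $\varrho x_0$, divided by $\varrho$, converges as $\varrho\to0$ to the solution of the linearized equation. That equation inherits the estimate, which excludes slower exponential solutions.

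Conversely, if $K$ is linear and $\chi$ has no zero in $\operatorname{Re}s\ge-\Lambda$, then the loop has rate $\Lambda$ [13, Chapter 7].

### 3.2. Reduction to one input

Let $X_i$ be the smallest $A$-invariant subspace containing the first $i$ columns of $B$. In a basis adapted to $X_1\subset\dots\subset X_m=\mathbb R^n$, both $A$ and $B$ are block upper triangular. Each nontrivial diagonal pair is a controllable single-input system with spectrum in $\operatorname{Re}s\le-\alpha$.

Let the $i$th component of $K$ depend only on the $i$th block, and let it be zero if that block is trivial. For linear laws, $\chi$ is then the product of the characteristic functions of the diagonal loops. If each diagonal loop settles, the blocks and their inputs vanish one after another, starting from the last. The settling times add up.

For the constructions it thus suffices to treat the companion form
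$$\dot x_i=x_{i+1}\quad(i<n),\qquad a(D)x_1=K(x_t). \tag{3.2}$$

### 3.3. Zero-free characteristic functions

We use two classical theorems [14].

*Borel–Carathéodory.* If $f$ is analytic in $|z|<\varrho$, with $f(0)=0$ and $\operatorname{Re}f\le M$, then $|f'(z)|\le2M\varrho/(\varrho-|z|)^2$.

*Three lines.* Let $h$ be analytic and bounded on a closed vertical strip. Suppose that $|h|\le M_0$ on its right edge and $|h|\le M_1$ on its left edge. Then $|h|\le M_0^{1-\vartheta}M_1^{\vartheta}$ at relative distance $\vartheta$ from the right edge.

**Lemma 3.** *Let $A$ be any matrix, not necessarily Hurwitz. Let $K$ be differentiable at $0$, with memory $\eta$ and gain $L$, and let (2.3) have rate $\Lambda>0$. For $R\ge1+2|A|+4|B|L$ and $0<\rho\le1$,*
$$\Big|\frac{\chi'(s)}{\chi(s)}\Big|\le\frac{C(1+\Lambda)^2(1+\eta)}{\rho^2}\qquad\text{if }-\Lambda+\rho\le\operatorname{Re}s\le R,$$
*where $C$ depends only on $n$ and $R$.*

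*Proof.* Put $s_0=R+i\operatorname{Im}s$. By (3.1), $|\chi(s_0)|\ge(|s_0|/2)^n$. On the open disc with center $s_0$ and radius $R+\Lambda$, the function $\chi$ has no zero and
$$|\chi|\le\big(|s_0|+R+\Lambda+Re^{\Lambda\eta}\big)^n.$$
Hence $\ln|\chi/\chi(s_0)|\le C(1+\Lambda)(1+\eta)$ there. Apply the Borel–Carathéodory theorem to $\ln(\chi/\chi(s_0))$. ∎

## 4. Design of the delayed laws

### 4.1. A single mode

Fix $\lambda$ with $\operatorname{Re}\lambda\le-\alpha$ and consider
$$\dot\xi=\lambda\xi+\psi*v. \tag{4.1}$$

If $\lambda$ is real, then $\xi$ and $v$ are real. We take $\psi(\theta)=e^{\lambda\theta}\psi_0(\theta)$, where $\psi_0\in C_c^\infty(0,1)$ is nonnegative with integral one.

If $\lambda$ is not real, then $\xi$ and $v$ are complex, and $\psi*v$ denotes the real signal $\psi^1*\operatorname{Re}v+\psi^2*\operatorname{Im}v$. The real kernels $\psi^1,\psi^2\in C_c^\infty(0,1)$ satisfy
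$$\int e^{-\lambda\theta}\psi^1(\theta)\,d\theta=1,\qquad\int e^{-\lambda\theta}\psi^2(\theta)\,d\theta=i. \tag{4.2}$$
They exist because the real and imaginary parts of $e^{-\lambda\theta}$ are linearly independent.

**Proposition 4.** *For every $H\ge1$ there is a law $\Phi$ with memory $16H$ and gain $Ce^{-2\alpha H}$, with $C$ independent of $H$, that has the following property. Let $\xi$ be continuous on $\mathbb R$, let $v(t)=\Phi(\xi_t)$ for all $t$, and let (4.1) hold for $t\ge t_0$. Then $\xi(t)=0$ for $t\ge t_0+38H$.*

The law will use only the predictions of $\xi(t)$ made from old values:
$$P_t(-\theta)=e^{\lambda H(\theta+2)}\,\xi\big(t-H(\theta+2)\big),\qquad0\le\theta\le14. \tag{4.3}$$
The map $\xi_t\mapsto P_t$ is linear, has memory $16H$, and has norm at most $e^{-2\alpha H}$. This is the source of the small gain.

By time invariance we may take $t_0=-2H$. Introduce the slow variables
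$$\zeta(\tau)=e^{-\lambda H(\tau-2)}\xi\big(H(\tau-2)\big),\qquad z(\tau)=He^{-\lambda H\tau}v(H\tau).$$
At $t=H\tau$ we have $P_t=e^{\lambda t}\zeta_\tau$ and $Hv(t)=e^{\lambda t}z(\tau)$.

It suffices to find a rule for $z$ with two properties. First, $Hv(t)$ must be a time-independent functional of $P_t$, with a Lipschitz constant independent of $H$. Second, $\zeta$ must vanish for $\tau\ge38$. The next two subsections provide such rules.

### 4.2. Real modes

For $\tau\ge0$, equation (4.1) becomes $\zeta'=k*z$, where $k$ is a probability measure on $[2,3]$. Define
$$m_\theta(\tau)=\min_{[\tau-\theta,\tau]}\zeta_+,\qquad I(\tau)=\int_3^{14}m_\theta(\tau)\,d\theta,$$
$$Q[\zeta]=\big(m_3-|I-4m_3|\big)_++m_{14},\qquad z=Q[-\zeta]-Q[\zeta]. \tag{4.4}$$
This rule is odd and positively homogeneous, with Lipschitz constant at most $34$. By homogeneity, $Hv(t)$ is obtained by applying it to $P_t$.

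The term $m_{14}$ forces a zero crossing, and every zero switches the control off for a while. The ratio $I/m_3$ then serves as a timer that releases one pulse of the right area.

**Lemma 5.** *Let $k$ be any probability measure on $[2,3]$. If $\zeta'=k*z$ for $\tau\ge0$, with $z$ given by (4.4), then $\zeta(\tau)=0$ for $\tau\ge38$.*

*Proof.* *Step 1: there is a zero in $[0,21]$.* Otherwise, by symmetry, assume $\zeta>0$ there. Then $z\le0$ on $[0,21]$, so $\zeta$ is nonincreasing on $[3,21]$. On $[17,21]$ this gives $z\le-m_{14}=-\zeta$. Hence $\zeta'\le-\zeta(20)$ on $[20,21]$, and $\zeta(21)\le0$. This is a contradiction.

*Step 2: normalization.* Let $\tau_0\in[0,21]$ be a zero. Then $z=0$ on $[\tau_0,\tau_0+3]$. If $\zeta(\tau_0+3)=0$, the zero function is the unique continuation, and we are done.

Otherwise let $\tau_1\le24$ be the last zero in $[\tau_0,\tau_0+3]$. Then $z=0$ on $[\tau_0,\tau_1+3]$, so $\zeta$ is constant on $[\tau_0+3,\tau_1+3]$. In particular, $\zeta$ has no zero in $(\tau_1,\tau_1+3]$. Shift $\tau_1$ to the origin and change the sign if necessary. We obtain
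$$\zeta(0)=0,\qquad\zeta>0\text{ on }(0,3],\qquad z=0\text{ on }[0,3].$$
It remains to show that $\zeta=0$ for $\tau\ge14$.

*Step 3: the pulse.* Put $\zeta_0=\zeta(3)$. Let $\underline\zeta(\tau)=\min_{[\tau,3]}\zeta$ on $[0,3]$, extended by $0$ to the left and by $\zeta_0$ to the right. This function is nondecreasing. Set
$$\tau_c=10-\frac1{\zeta_0}\int_0^3\underline\zeta\ \in[7,10].$$
We claim that
$$z(\tau)=-\zeta_0\big(1-|\tau-\tau_c|\big)_+\qquad(\tau\ge0). \tag{4.5}$$

By uniqueness, it is enough to check that the response $\zeta$ to (4.5) reproduces (4.5) through (4.4) for $\tau\ge3$. This response equals $\zeta_0$ on $[3,\tau_c+1]$, is nonincreasing afterwards, and vanishes from $\tau_c+4\le14$ on. For $\tau\ge3$ we therefore have
$$Q[-\zeta]=0,\qquad m_{14}=0,\qquad m_\theta(\tau)=\min\{\underline\zeta(\tau-\theta),\zeta(\tau)\}.$$
There are four cases.

- If $3\le\tau\le6$, then $I=\int_0^{\tau-3}\underline\zeta\le3m_3$. Thus $Q[\zeta]=0$.
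- If $6\le\tau\le\tau_c+1$, then $m_3=\zeta_0$ and $I-4m_3=\zeta_0(\tau-\tau_c)$. This gives (4.5).
- If $\tau_c+1\le\tau\le14$, then $m_3=\zeta(\tau)$ and $m_\theta\ge\underline\zeta(\tau-\theta)\zeta(\tau)/\zeta_0$. Thus $I\ge(\tau-\tau_c+4)m_3\ge5m_3$, and $Q[\zeta]=0$.
- If $\tau\ge14$, then $\zeta(\tau)=0$ and $Q[\zeta]=0$.

This proves the claim and the lemma. ∎

### 4.3. Complex modes

By (4.1), (4.2) and Fubini's theorem, for $0\le\tau\le\tau'$,
$$\zeta(\tau')-\zeta(\tau)=\int_{\tau-2}^{\tau'-2}z\qquad\text{if }z=0\text{ on }[\tau-3,\tau-2]\cup[\tau'-3,\tau'-2]. \tag{4.6}$$

A complex signal need not cross zero, so we read the time from a family of logarithmic spirals. Define $\kappa\in\mathbb R$ by $H(\operatorname{Im}\lambda+\kappa\operatorname{Re}\lambda)=2\pi/9$. It is bounded uniformly in $H\ge1$. Put
$$\operatorname{cl}(\zeta)=\frac9{2\pi}\big(\arg\zeta+\kappa\ln|\zeta|\big)\in\mathbb R/9\mathbb Z,\qquad M(\iota)=(1-\iota)^{2-2i\kappa}\quad(0\le\iota\le1).$$
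Then $M(0)=1$, $M(1)=0$, and $M'$ is Lipschitz. For $\zeta\ne0$ and $\iota<1$,
$$\operatorname{cl}(e^{\lambda H\tau}\zeta)=\operatorname{cl}(\zeta)+\tau,\qquad\operatorname{cl}(M(\iota)\zeta)=\operatorname{cl}(\zeta). \tag{4.7}$$

Choose $\varrho\in(0,1/2)$, independent of $H$, such that $|\zeta'/\zeta-1|\le\varrho$ implies that $\operatorname{cl}(\zeta')$ is within distance $1$ of $\operatorname{cl}(\zeta)$. Let $\beta$ be a Lipschitz function on $\mathbb R/9\mathbb Z$ that is positive on $(0,1)$, zero elsewhere, and has integral one. The rule is
$$g(\tau)=\Big(1-\frac{\max_{[\tau-5,\tau]}|\zeta(\cdot)-\zeta(\tau)|}{\varrho|\zeta(\tau)|}\Big)_+,\qquad r(\tau)=g(\tau)\,\beta\big(\tau+\operatorname{cl}(\zeta(\tau))\big),$$
$$z(\tau)=M'\Big(\min\Big\{1,\int_{\tau-2}^{\tau}r\Big\}\Big)\,r(\tau)\,\zeta(\tau), \tag{4.8}$$
with $g=r=0$ wherever $\zeta=0$.

The explicit dependence on $\tau$ disappears in the original variables. The gate $g$ is unchanged when $\zeta$ is multiplied by a nonzero constant. Together with (4.7), this shows that $Hv(t)$ is the result of applying (4.8), at $\tau=0$, to the history $P_t$.

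Next we check the Lipschitz property. On the open set of histories where $g(\tau)>0$, we have $|\zeta(\tau')|\ge|\zeta(\tau)|/2$ for $\tau'\in[\tau-2,\tau]$. Each such $r(\tau')$ is therefore bounded and locally Lipschitz with constant $C/|\zeta(\tau)|$. It follows that $z(\tau)$ is locally Lipschitz on this set, with $C$ independent of $H$. Off the set $z(\tau)=0$, and the bound $|z|\le Cg|\zeta|$ gives continuity on its boundary. Restricting to line segments gives a global Lipschitz constant.

**Lemma 6.** *Under (4.6) and (4.8), $\zeta(\tau)=0$ for $\tau\ge32$.*

*Proof.* *Step 1: pulses are separated.* Suppose that $r(\tau)>0$ and $r(\tau')>0$, with $0\le\tau'-\tau\le5$. Since $g(\tau')>0$, the two values of $\operatorname{cl}(\zeta)$ differ by at most $1$. Both arguments of $\beta$ lie in $(0,1)$, so $\tau'-\tau\in(-2,2)+9\mathbb Z$. Hence
$$r(\tau)>0\quad\Longrightarrow\quad r=0\text{ on }[\tau+2,\tau+5]. \tag{4.9}$$
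Call $\tau_1$ *calm* if $r=0$ on $[\tau_1-3,\tau_1]$. Either $0$ is calm, or (4.9) provides a calm time in $[2,5]$.

*Step 2: one pulse.* Let $\tau_1\ge0$ be calm. Put $\zeta_0=\zeta(\tau_1)$ and $\tau_*=\inf\{\tau\ge\tau_1:r(\tau)>0\}$. By (4.6), $\zeta=\zeta_0$ on $[\tau_1,\tau_*+2]$. If $\zeta_0=0$, this forces $\tau_*=\infty$, and $\zeta$ remains zero.

Let $\zeta_0\ne0$, and call $s$ a *tick* if $s+\operatorname{cl}(\zeta_0)\in9\mathbb Z$. There is a tick $s'\in[\tau_1+5,\tau_1+14)$. If $\tau_*\ge s'$, then $g=1$ on $[s',s'+1]$, and so $\tau_*=s'$. In all cases, $\tau_*\in[s,s+1)$ for some tick $s\le\tau_1+14$.

The support of $\beta$ gives $r=0$ on $[s+1,\tau_*+2]$, and (4.9) extends this to $[s+1,\tau_*+5]$. Thus $s+4$ is calm. For $\tau\in[\tau_*,s+1]$, the integral in (4.8) equals $\iota(\tau)=\int_{\tau_*}^\tau r\le1$, so that $z=\zeta_0\frac d{d\tau}M(\iota(\tau))$. By (4.6),
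$$\zeta(s+4)=M\big(\iota(s+1)\big)\,\zeta_0 .$$

*Step 3: the second pulse is complete.* If this value is zero, we are done. Otherwise (4.7) shows that it has the same ticks as $\zeta_0$. Repeat Step 2 from the calm time $s+4$. The next pulse cannot start before the tick $s+9$, when $\zeta$ has been constant for five units. Hence $g=1$ on $[s+9,s+10]$, the integral $\iota$ reaches $1$, and $\zeta=0$ from $s+13$ on. Finally, $s+13\le5+14+13=32$. ∎

Lemmas 5 and 6 prove Proposition 4.

### 4.4. A linear law

**Proposition 7.** *For all $S\ge2$ and $\Lambda\ge\alpha$ there is a linear law with gain $Ce^{-\alpha S}$ and memory $C\Lambda S^2e^{(\Lambda-\alpha)S}$ for which (2.3) has rate $\Lambda$.*

*Proof.* Consider (3.2). We first build a kernel of infinite length that leaves no characteristic root, and then truncate it.

*Step 1: the kernel.* Fix a smooth nondecreasing function $\omega$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $t>0$ put
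$$q(t)=\omega(t-S)\,\frac{\operatorname{tr}e^{At}}t,\qquad\nu(t)=\big(1-\omega(t-S)\big)\operatorname{tr}e^{At}.$$
Since $\operatorname{tr}e^{At}$ is a sum of $n$ exponentials, $\|q^{(j)}\|_1\le Ce^{-\alpha S}$ for $0\le j\le n$. Define
$$\mu=a(D)\sum_{j\ge1}\frac{q^{*j}}{j!}.$$
Placing all derivatives on one convolution factor gives $\|\mu\|_1\le Ce^{-\alpha S}$.

For $\operatorname{Re}s\ge0$ we have $E:=a+\hat\mu=ae^{\hat q}$, and hence $|E|\ge c$. The Laplace transform of $\operatorname{tr}e^{At}$ is $a'/a$, so
$$E'=\hat\nu E. \tag{4.10}$$
The function $\nu$ is supported in $[0,S]$. Therefore $\hat\nu$ is entire, and $E$ extends to an entire function without zeros.

Put $W=nSe^{(\Lambda-\alpha)S}$, so that $\int e^{\Lambda t}|\nu(t)|\,dt\le W$. Integrating (4.10) along horizontal segments gives
$$|E(s)|\ge ce^{-\Lambda W}\qquad(\operatorname{Re}s\ge-\Lambda). \tag{4.11}$$

*Step 2: the tail.* Equation (4.10) reads $a'+\hat\mu'=a\hat\nu+\hat\nu\hat\mu$. The terms $a'$ and $a\hat\nu$ are transforms of distributions supported in $[0,S]$. Thus
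$$-t\mu(t)=(\nu*\mu)(t)\qquad(t>S).$$
For $\mu_j=\int_{jS}^{(j+1)S}e^{\Lambda t}|\mu(t)|\,dt$ and $j\ge1$, this yields
$$jS\mu_j\le W(\mu_{j-1}+\mu_j).$$
Hence $\mu_j\le\mu_{j-1}/2$ for $j\ge j_0=\lceil3W/S\rceil$. Since $(j_0+1)S\le5W$, we also have $\mu_{j_0}\le Ce^{5\Lambda W}$. For $j\ge j_0$ it follows that
$$\int_{jS}^\infty e^{\Lambda t}|\mu(t)|\,dt\le C\,2^{j_0-j}e^{5\Lambda W}. \tag{4.12}$$
In particular, $E=a+\hat\mu$ throughout $\operatorname{Re}s\ge-\Lambda$.

*Step 3: truncation.* Take $j=j_0+\lceil C\Lambda W\rceil$, with $C$ so large that the bound in (4.12) is smaller than the bound in (4.11). Put $\eta=jS\le C\Lambda SW$ and
$$K(x_t)=-\int_0^\eta\mu(\theta)x_1(t-\theta)\,d\theta .$$
Then $|\chi-E|<|E|$ on $\operatorname{Re}s\ge-\Lambda$, so $\chi$ has no zero there. ∎

## 5. Main results

### 5.1. Gain, memory and rate

The assumptions of Section 2 remain in force: $(A_0,B)$ is controllable and $A=A_0+BF$ is Hurwitz.

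**Theorem 8 (Lipschitz laws).**

*(a) For every $\varepsilon\in(0,1]$ there is a law with gain $\varepsilon$ and memory $\eta$ such that (2.3) settles in time $T$, where*
$$\eta\le\frac{9n}\alpha\ln\frac C\varepsilon,\qquad T\le\frac{19n}\alpha\ln\frac C\varepsilon .$$

*(b) Both orders are optimal as $\varepsilon\to0$. For fixed $\Lambda>\alpha$, every law with gain $\varepsilon$ that gives rate $\Lambda$ has*
$$\eta\ge(1-o(1))\,\alpha^{-1}\ln(1/\varepsilon).$$
*For small $\varepsilon$, every settling time satisfies $T\ge\alpha^{-1}\ln(c/\varepsilon)$, whatever the memory.*

*Proof.* (a) Consider (3.2), and extend $x$ to the left by a constant. Factor $a=a_1\cdots a_N$ into monic real irreducible polynomials. Let $\lambda_j$ be a root of $a_j$, and put $b_j=a_j/(s-\lambda_j)$. Take $\psi_j$ and $\Phi_j$ from Proposition 4 for $\lambda_j$, with a common $H$.

For a polynomial $b=\sum_{i<n}b^{(i)}s^i$, write $\langle b,x\rangle=\sum b^{(i)}x_{i+1}$. Define successively, for $j=1,\dots,N$,
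$$\xi_j=\langle b_ja_1\cdots a_{j-1},x\rangle-\sum_{i<j}(b_ja_{i+1}\cdots a_{j-1})(D)\psi_i*v_i,\qquad v_j(t)=\Phi_j\big((\xi_j)_t\big).$$
The law is
$$K(x_t)=\sum_{j=1}^N\big((a_{j+1}\cdots a_N)(D)\psi_j*v_j\big)(t). \tag{5.1}$$
All derivatives fall on smooth kernels that do not depend on $H$. Thus $K$ has gain $Ce^{-2\alpha H}$ and memory $N(16H+1)\le17nH$.

Along a solution, define real signals for $t\ge0$ by
$$\sigma_1=x_1,\qquad\sigma_{j+1}=a_j(D)\sigma_j-\psi_j*v_j .$$
Then $\xi_j=b_j(D)\sigma_j$, and (5.1) says that $\sigma_{N+1}=0$. Moreover,
$$\dot\xi_j=\lambda_j\xi_j+\psi_j*v_j+\sigma_{j+1}.$$

Suppose that $\sigma_{j+1}=0$ from some time on. By Proposition 4, $\xi_j=0$ after a further time $38H$. Then $\sigma_j=0$ as well: in the real case $\xi_j=\sigma_j$, and in the complex case $\operatorname{Im}\xi_j=\sigma_j\operatorname{Im}\lambda_j$. By downward induction, $x_1$ vanishes for $t\ge38nH$, and so do $x$ and $K(x_t)$.

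Now use Section 3.2 and take $H=(2\alpha)^{-1}\ln(C/\varepsilon)$ with $C$ large.

(b) Choose $\alpha'\in(\alpha,\Lambda)$ such that $A'=A+\alpha'I$ has no imaginary eigenvalue. Let $\Pi\ne0$ be its unstable spectral projection. Start from a small nonzero constant function with value in the range of $\Pi$.

The signals $\tilde x=e^{\alpha't}x$ and $\tilde u=e^{\alpha't}K(x_t)$ are bounded. Therefore
$$\tilde x(t)=\int_0^te^{A'(t-s)}(I-\Pi)B\tilde u(s)\,ds-\int_t^\infty e^{A'(t-s)}\Pi B\tilde u(s)\,ds .$$
Let $X=\sup_{t\ge0}|\tilde x(t)|>0$. This number also bounds $\tilde x$ on $[-\eta,0]$, so $|\tilde u|\le\varepsilon e^{\alpha'\eta}X$. Hence $X\le C_{\alpha'}\varepsilon e^{\alpha'\eta}X$, that is,
$$\alpha'\eta\ge\ln\frac1{C_{\alpha'}\varepsilon}.$$
Since $\alpha'$ can be arbitrarily close to $\alpha$, the first claim follows.

For small $\varepsilon$, variation of constants gives $|x(t)|\le C\|x_0\|$, and then $|x(T)-e^{AT}x(0)|\le C\varepsilon\|x_0\|$. If $x(T)=0$ for all constant initial functions, then $e^{-\alpha T}\le|e^{AT}|\le C\varepsilon$. ∎

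The proof of (b) uses only the bound $|K(x_t)|\le\varepsilon\|x_t\|$. It therefore applies to time-varying laws too, so an external clock cannot improve the order of $\eta$ or $T$.

**Theorem 9 (differentiable laws).** *Fix $\Lambda>\alpha$ and put $p=\Lambda/\alpha-1$. Let $\eta_*(\varepsilon)$ be the infimum of the memories of laws that have gain $\varepsilon$, are Fréchet differentiable at $0$, and give (2.3) the rate $\Lambda$. For all small $\varepsilon$,*
$$c\,\varepsilon^{-p}\Big(\ln\frac1\varepsilon\Big)^{-p-2}\le\eta_*(\varepsilon)\le C\,\varepsilon^{-p}\Big(\ln\frac1\varepsilon\Big)^{2},$$
*where $c$ and $C$ depend on $A,B,\Lambda$. The upper bound is achieved by a linear law.*

*Proof.* The upper bound is Proposition 7 with $S=\alpha^{-1}\ln(C/\varepsilon)$.

For the lower bound put $\rho=1/\ln(1/\varepsilon)$. On the strip $-\Lambda+\rho\le\operatorname{Re}s\le\rho$, consider
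$$h(s)=\Big(\frac{\chi'(s)}{\chi(s)}-\frac{a'(s)}{a(s)}\Big)\prod_{\lambda}\frac{s-\lambda}{s-2}, \tag{5.2}$$
where the product runs over the distinct eigenvalues of $A$. This function is analytic on the strip. By Lemma 3 it is bounded there by $C(1+\eta)/\rho^2$.

On $\operatorname{Re}s\ge0$ we have
$$\chi/a=\det\big(I-(sI-A)^{-1}B\hat K\big)=1+O(\varepsilon).$$
Cauchy's estimate for $\ln(\chi/a)$ gives $|h|\le C\varepsilon/\rho$ on the right edge.

Let $\lambda_0$ be an eigenvalue with real part $-\alpha$. Only the pole of $a'/a$ contributes to $h(\lambda_0)$, so this value is nonzero and independent of $K$. The three lines theorem gives
$$c\le\Big(\frac\varepsilon\rho\Big)^{1-\vartheta}\Big(\frac{1+\eta}{\rho^2}\Big)^{\vartheta},\qquad\vartheta=\frac{\alpha+\rho}\Lambda .$$
Thus $1+\eta\ge c\rho^2(\rho/\varepsilon)^{1/\vartheta-1}$. Since $p-C\rho\le1/\vartheta-1\le p$ and $\varepsilon^{\rho}=1/e$, we obtain $1+\eta\ge c\rho^{p+2}\varepsilon^{-p}$. The right side tends to infinity, which proves the claim. ∎

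**Theorem 10 (fixed gain).** *Let $L>|F|$. Consider $\dot x=A_0x+BK(x_t)$, where the whole feedback $K$ has gain $L$ and memory $\eta$. For all sufficiently large $\eta$:*

*(a) some such law makes the loop settle;*

*(b) the supremum of the rates of such laws that are differentiable at $0$ lies between $c\ln\eta$ and $C\ln\eta$, with constants depending on $A_0,B,F,L$.*

*Proof.* Part (a) is Theorem 8 with $\varepsilon\le L-|F|$. The lower bound in (b) follows from Proposition 7 with $S$ large and fixed.

For the upper bound, let $K$ give a rate $\Lambda\ge2$, and define $\chi$ with $A_0$ in place of $A$. By (3.1), $\chi(s)/s^n=1+O(1/|s|)$ for large $s$ in the right half-plane. Cauchy's estimate on discs of radius $R/2$ gives $|s\chi'/\chi-n|\le C/R$ on $\operatorname{Re}s=R$. Fix $R$ so large that this is at most $1/e$ and Lemma 3 applies.

On the strip $-\Lambda+1\le\operatorname{Re}s\le R$, put
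$$h(s)=\frac{s\chi'(s)/\chi(s)-n}{1+s/\Lambda}.$$
Then $|h(0)|=n\ge1$, and $|h|\le1/e$ on the right edge. By Lemma 3, $|h|\le C(1+\Lambda)^4(1+\eta)$ on the whole strip. The three lines theorem yields
$$\Lambda-1\le R\ln\big(C(1+\Lambda)^4(1+\eta)\big).$$
Hence $\Lambda\le C\ln\eta$ for large $\eta$. ∎

### 5.2. Robustness and absence of chattering

Let $K$ be the law of Theorem 8(a). Compare a solution of (2.1), (2.2) with the solution of (2.3) that has the same history at time $t-T$. Gronwall's inequality gives
$$|x(t)|\le c_K\Big(\sup_{[t-T-\eta,\,t]}|w|+\sup_{[t-T,\,t]}|Bd+\delta|\Big),\qquad t\ge T. \tag{5.3}$$
Thus the loop is ISS with linear gains, and it returns to zero in a fixed time after the perturbations and noise stop. The small gain gives more.

**Corollary 11.** *Insert into (2.1), (2.2) a finite-dimensional linear time-invariant actuator, possibly with a delay, such that the loop with $K=0$ is exponentially stable. Let $\gamma$ be the $L^1$ norm of that loop's impulse response from a signal added to $u$ to $x$. Suppose that $\gamma\varepsilon<1$.*

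*(a) If $x^{\rm lin}$ is the solution for $K=0$ with the same initial data and inputs, then*
$$\|x-x^{\rm lin}\|_\infty\le\frac{\gamma\varepsilon}{1-\gamma\varepsilon}\,\|x^{\rm lin}+w\|_\infty ,$$
*with suprema taken over $t\ge-\eta$.*

*(b) Any two solutions with the same inputs converge to each other. If $d,\delta,w$ are constant, then $x$ and $u$ converge to constants.*

*Proof.* The difference $x-x^{\rm lin}$ is the response of the linear loop to $K(y_t)$. On every interval $[-\eta,t]$, its supremum is therefore at most $\gamma\varepsilon\sup|x+w|$. This gives (a).

The difference $\tilde x$ of two solutions is bounded, and it satisfies $\limsup|\tilde x|\le\gamma\varepsilon\limsup|\tilde x|$. Hence it tends to zero. For constant inputs, the equilibrium condition is a fixed point equation for a contraction with ratio $\gamma\varepsilon$. A constant solution therefore exists, and it attracts all others. ∎

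Part (b) excludes self-excited oscillations. Part (a) shows that the noise and disturbance gains are those of the linear design, up to $O(\varepsilon)$. It also shows the limit of any small-gain law: it changes the transient only by $O(\varepsilon)$, so the acceleration acts on the tail.

### 5.3. Nonlinear plants and sliding modes

**Corollary 12.** *Let $f\in C^2$ with $f(0,0)=0$, and let the origin of $\dot x=f(x,0)$ be globally asymptotically stable. Assume that the linearization $(A,B)$ of $f$ is controllable and that $A$ is Hurwitz. For every $\varepsilon>0$ there is a law $\tilde K$ with gain $\varepsilon$ such that all solutions of $\dot x=f(x,\tilde K(x_t))$ satisfy*
$$|x(t)|\le\Theta(\|x_0\|)\exp(-e^{\varkappa t})$$
*for some $\varkappa>0$ and some $\Theta$ of class $\mathcal K$.*

*Proof.* Since $A$ is Hurwitz, there are $\varrho>0$ and $c_1\ge1$ such that $|x(t_0)|\le\varrho$ and $|u|\le\varrho$ imply
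$$|x(t)|\le c_1e^{-\alpha(t-t_0)/2}|x(t_0)|+c_1\sup_{[t_0,t]}|u|. \tag{5.4}$$
Take $K$ from Theorem 8(a) with gain $\varepsilon'=\min\{\varepsilon/2,1/(4c_1)\}$. Let $\tilde K(\varphi)$ be the projection of $K(\varphi)$ onto the ball of radius $\varepsilon'(\varrho-|\varphi(0)|)_+$. This law has gain $2\varepsilon'$, and it satisfies $|u|\le\varepsilon'\min\{\varrho,\|x_t\|\}$.

The control is zero while $|x|\ge\varrho$. Every solution therefore reaches $|x|\le\varrho$, with time and excursion bounded on bounded sets of initial data. By (5.4), $\sup_{s\ge t}\|x_s\|$ falls below $\varrho$ after a further fixed time. It then halves over every interval of a fixed length.

Near the origin $\tilde K=K$, and the equation differs from (2.3) by $O(\|x_t\|^2)$. Gronwall's inequality gives $\|x_{t+T+\eta}\|\le c_2\|x_t\|^2$, with linear bounds at intermediate times. Iteration proves the estimate for every $\varkappa<\ln2/(T+\eta)$. ∎

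Exact compensation can be restored with one first order relay. Let (2.1) be the integrator chain of [1], with $n\ge2$ and $|d|\le\Delta$. Regard $x_n$ as the input of the chain $\bar x=(x_1,\dots,x_{n-1})^\top$. Let $F$ stabilize that chain, and let $K$ be the corresponding law (5.1).

Differentiating the kernels in (5.1) gives a Lipschitz law $K_1$ such that $\frac d{dt}K(\bar x_t)=K_1(\bar x_t)$ for every continuous $\bar x$. For $k>\Delta$, put
$$\sigma(x_t)=x_n-F\bar x-K(\bar x_t),$$
$$u=F(y_2,\dots,y_n)^\top+K_1(\bar y_t)-\sigma(y_t)-k\operatorname{sign}\sigma(y_t). \tag{5.5}$$
Solutions are understood with $\operatorname{sign}0=[-1,1]$, as in [17].

**Corollary 13.** *If $w=0$ and $\delta=0$, every solution of (2.1), (5.5) vanishes in finite time. The loop is ISS with linear gains with respect to $w$ and $\delta$, uniformly in $|d|\le\Delta$.*

*Proof.* The signal $\sigma=\sigma(x_t)$ satisfies
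$$\dot\sigma\in-\sigma-k\operatorname{sign}\big(\sigma+O(\|w\|_\infty)\big)+d+O(\|w\|_\infty+\|\delta\|_\infty).$$
Hence $|\sigma(t)|\le e^{-t}|\sigma(0)|+O(\|w\|_\infty+\|\delta\|_\infty)$. If $w=0$ and $\delta=0$, then $\sigma$ vanishes in finite time. The equation for $\bar x$ is (2.3) with $\sigma$ and $\delta$ as perturbations. Both claims follow from (5.3) and the identity $x_n=\sigma+F\bar x+K(\bar x_t)$. ∎

A sliding mode of order $n$ is thus produced by a Lipschitz sliding variable arbitrarily close to a given linear one. Unlike the control of [1], the control (5.5) is not globally bounded, and its relay can chatter.

## 6. Example

Return to (1.1), where $\alpha=1$ and $\varepsilon=5\cdot10^{-7}$. The following figures are analytic bounds, not simulation results.

*A nonlinear law.* A scalar plant needs no smoothing kernel, because Lemma 5 allows $k$ to be the unit mass at $2$. Take $H=8$ and $\lambda=-1$ in (4.3), and put
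$$K(x_t)=\tfrac18\big(Q[-P_t]-Q[P_t]\big)(0).$$
The gain is at most $\frac{34}8e^{-16}<\varepsilon$ and the memory is $128$. Every solution vanishes for $t\ge38H=304$.

*Linear laws.* Suppose that a linear law with gain $\varepsilon$ gives rate $5$. In the scalar case (3.1) holds without the factor $2$. Consider (5.2) on the strip $-4.9\le\operatorname{Re}s\le0.1$. We have $|h(-1)|=1/3$, and Cauchy's estimate gives $|h|\le6\cdot10^{-6}$ on the right edge.

On a disc of radius $5$ centered at an imaginary point $s_0$, we have $\ln|\chi/\chi(s_0)|\le2+5\eta$. The Borel–Carathéodory theorem then gives $|h|\le5000(1+\eta)$ on the left edge. By the three lines theorem,
$$\tfrac13\le(6\cdot10^{-6})^{0.78}\,\big(5000(1+\eta)\big)^{0.22},$$
which forces $\eta>10^{12}$.

## 7. Conclusions

For a controllable linear plant under a stabilizing static state feedback, an arbitrarily small additional delayed gain suffices for any speed of convergence. The cost is memory, and it depends on regularity at the origin. Differentiable laws need a power of $1/\varepsilon$ with the sharp exponent $\Lambda/\alpha-1$. Lipschitz laws reach fixed-time convergence with a memory of the optimal order $\ln(1/\varepsilon)$.

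Two questions remain open. The upper and lower bounds in Theorem 8 differ by a factor proportional to $n$, and the exact constants are unknown. The corresponding trade-off for output feedback, where the zeros of the plant enter, has not been treated here.
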